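\documentclass[final,leqno]{siamltex}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\dv}{\nabla\cdot}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\avg}{\operatorname*{avg}}

\title{Convergence of finite element models of coupled magma/mantle
  dynamics with vanishing porosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the Taylor--Hood discretisation of the simplified McKenzie equations converges when part of the rock contains no melt. The dimension is $d=2$ or $3$, the viscosities are constant, the walls are rigid and impermeable, and the permeability is proportional to the $n$th power of a Lipschitz porosity. No regularity of the solution is assumed. For $n\ge2$ we prove that the order of convergence in the energy norm is at least a constant times $L^{-(d-1)/d}$, where $L\ge1$ bounds the slope of the local compaction length, whatever the shape of the dry region. For $n=2$ and large $L$ this order is sharp up to the constant, and in the worst case mesh adaptation or a higher fixed polynomial degree can change only the constant. For $1\le n<2$ there is a Lipschitz porosity for which convergence is at best logarithmic. For $n>2$ convergence is of first order on convex domains with the usual $H^2$ regularity, provided that the melting front avoids corners and edges. For $n\ge2$ and uniformly refined meshes we also give a multilevel pressure preconditioner whose quality is independent of the mesh size and of the minimum permeability.
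\end{abstract}

\begin{keywords}
Magma dynamics, degenerate elliptic equations, finite element method, convergence rates, preconditioners.
\end{keywords}

\begin{AMS}
65N15, 65N30, 35J70, 65F08, 86-08.
\end{AMS}

\section{Introduction}

Magma forms where mantle rock decompresses or takes up water, and it rises through the pores of a matrix that is itself creeping. In the equations of McKenzie~\cite{McKenzie}, a Stokes-type system for the matrix is coupled to Darcy's law for the melt. The permeability is a power $\phi^n$ of the porosity $\phi$, usually with $n=2$ or $n=3$. Beneath ridges and volcanic arcs the partially molten region is surrounded by rock that holds no melt. The Darcy equation degenerates there, along a front whose shape the modeller does not control.

Rhebergen, Wells, Katz and Wathen~\cite{RWKW} discretised a constant-viscosity form of the equations by Taylor--Hood elements and proved that a block diagonal preconditioner is optimal; a three-field variant followed in~\cite{RWWK}. Their analysis allows the minimum permeability $k_*$ to be zero, and in their experiments the iteration counts remain insensitive to mesh refinement in that case. The discrete problem therefore stays easy to solve when the rock dries out. We ask whether it stays accurate. More precisely, what order of convergence can be guaranteed from knowledge of the porosity alone?

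Zero porosity has been treated before, for models in which the bulk viscosity is proportional to $1/\phi$. Arbogast, Hesse and Taicher~\cite{AT,AHT} scaled the unknowns by powers of $\phi$ and obtained stable mixed methods, and Kang, Bui-Thanh and Arbogast~\cite{Kang} analysed a high-order method for the Darcy part on meshes that match the front. The rates in these works presuppose a sufficiently regular solution. Dannberg et al.~\cite{Dannberg} developed a solver for large problems with dry regions and observed reduced rates on a one-dimensional benchmark. The classical theory of degenerate elliptic equations~\cite{KN,OR} supplies regularity when the zeroth-order term is large compared with the derivatives of the coefficients. In the present setting this means that the local compaction length $\delta\propto\phi^{n/2}$ has small slope. We know of no earlier work that determines the worst-case rate when the slope is large.

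We answer the question for the model of~\cite{RWKW}, with a Lipschitz porosity and homogeneous boundary data, on a Lipschitz polytope in dimension $d=2,3$. Let $e_h$ be the error in the energy norm. For $n\ge2$, let $L\ge1$ be a Lipschitz constant of $\delta$.
\begin{itemize}
\item For $n\ge2$ we have $e_h\le Ch^{s}$ with $s=cL^{-(d-1)/d}$, where $c$ depends only on the domain and the viscosity ratio (Theorem~\ref{t:upper}).
\item For $n>2$ we have $e_h\le Ch$ if the domain is convex, has the usual $H^2$ regularity, and has no corner or edge on the melting front (Theorem~\ref{t:first}).
\item For $n=2$ and every large $L$ there is a porosity whose pressure cannot be approximated in $L^2$ to better than $cN^{-CL^{-(d-1)/d}}$ by piecewise polynomials of fixed degree on any mesh of $N$ simplices. For $1\le n<2$ there is one for which the error is at least a negative power of $\log N$ (Theorem~\ref{t:lower}).
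\end{itemize}
The quadratic permeability law is thus critical. Its worst-case order is comparable to $L^{-1/2}$ in two dimensions and to $L^{-2/3}$ in three. One-dimensional benchmarks do not reveal this. At a planar front $\delta=Lz_+$ the singular part of the pressure is $z_+^\mu$ with $\mu(\mu+1)=L^{-2}$, which has half a derivative in $L^2$ for every $L$.

Agmon's weighted energy method~\cite{Agmon}, used alone, gives an order proportional to $1/L$. We improve on it by showing that melt channels which are wide enough to transmit pressure to small scales must use up volume. The geometric idea, and the power $d-1$ that comes with it, are from the dimension estimates of Jones and Makarov~\cite{JM} and Koskela and Rohde~\cite{KR} for boundaries of H\"older domains. We apply it inside each level set of the solution. The coupling with the matrix flow is then handled by the conjugation argument of Combes and Thomas~\cite{CT}, carried out in frequency. A different interaction between degeneracy and fractal geometry, concerning uniqueness of diffusions, was found by Lehrb\"ack and Robinson~\cite{LR}.

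Sections~\ref{s:model} and~\ref{s:fem} describe the equations and their discretisation. The error bounds are proved in Sections~\ref{s:upper} and~\ref{s:first}, and the slowly converging examples are built in Section~\ref{s:lower}. Section~\ref{s:pc} constructs the pressure preconditioner, and Section~\ref{s:conc} concludes.

\section{Magma dynamics with vanishing porosity}
\label{s:model}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polytope. Denote the vertical coordinate by $z$ and put $\be=\nabla z$. In the non-dimensional form of~\cite{RWKW}, the matrix velocity $\bu$ and the dynamic pressure $p$ satisfy
\begin{equation}
\label{e:model}
\begin{aligned}
-\dv\eps(\bu)+\nabla p&=\nabla(\alpha\dv\bu)+\phi\be,
&\dv\bu&=\dv\big(k(\nabla p-\be)\big)&&\text{in }\Omega,\\
\bu&=0,& 0&=k(\nabla p-\be)\cdot\mathbf n&&\text{on }\partial\Omega.
\end{aligned}
\end{equation}
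Here $\eps(\bu)$ is the symmetric gradient, and the constant $\alpha\ge-1/3$ is determined by the ratio of bulk to shear viscosity. The permeability is
\begin{equation}
\label{e:k}
k=\frac{\delta^2}{\gamma},\qquad
\delta=R\Big(\frac{\phi}{\phi_0}\Big)^{n/2},\qquad \gamma=1+\alpha,
\end{equation}
with constants $R,\phi_0>0$ and $n\ge1$. The function $\delta$ is the local compaction length.

Throughout, $\phi:\overline\Omega\to[0,1]$ is a given Lipschitz function. The \emph{dry set} $\{\phi=0\}$ can be any closed set, and its boundary relative to $\overline\Omega$ is the \emph{melting front}. If $n\ge2$ then $\delta$ is Lipschitz, and we fix $L\ge1$ such that
\begin{equation}
\label{e:L}
|\delta(x)-\delta(y)|\le L|x-y|\qquad\forall x,y\in\Omega .
\end{equation}
We write $\norm\cdot$, $\norm\cdot_D$ and $\norm\cdot_s$ for the norms of $L^2(\Omega)$, $L^2(D)$ and $H^s(\Omega)$, and we set
\[
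\Omega_\sigma=\{x\in\Omega:\delta(x)<\sigma\}.
\]

\section{Finite element formulation}
\label{s:fem}

Let $V$ be the completion of $H^1(\Omega)$ in the norm
\[
\tn q^2=\norm q^2+\norm{\delta\nabla q}^2,
\]
and let $V_0$ be its subspace of functions with zero mean. Since $\delta$ is continuous, $V$ is a space of $L^2$ functions that are locally $H^1$ where $\delta>0$. It is closed under truncation and under multiplication by Lipschitz functions. Define
\begin{align*}
a(\bu,\bv)&=(\eps(\bu),\eps(\bv))+\alpha(\dv\bu,\dv\bv),\\
\mathcal B(\bu,p;\bv,q)&=a(\bu,\bv)-(p,\dv\bv)-(q,\dv\bu)-(k\nabla p,\nabla q).
\end{align*}
On $H^1_0(\Omega)^d$ the form $a$ is coercive, because
\begin{equation}
\label{e:curl}
a(\bv,\bv)=\tfrac12\norm{\nabla\times\bv}^2+\gamma\norm{\dv\bv}^2 .
\end{equation}
The solution of \eqref{e:model} is the pair $(\bu,p)\in H_0^1(\Omega)^d\times V_0$ with
\begin{equation}
\label{e:weak}
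\mathcal B(\bu,p;\bv,q)=(\phi\be,\bv)-(k\be,\nabla q)
\qquad\forall(\bv,q)\in H_0^1(\Omega)^d\times V_0 .
\end{equation}

Let $\mathbf X_h\times M_h$ be the Taylor--Hood ($P^2$--$P^1$) subspaces on shape-regular simplicial meshes of maximal diameter $h\le1$. As in~\cite{RWKW}, we assume that they satisfy the Stokes inf-sup condition uniformly in $h$. The meshes need not be related to the melting front. Let $(\bu_h,p_h)$ be the Galerkin solution and
\[
e_h=\norm{\bu-\bu_h}_1+\tn{p-p_h}.
\]
The first proposition is the variational form of the bounds in \cite[Section~4]{RWKW}.

\begin{proposition}
\label{p:stab}
The form $\mathcal B$ is bounded and inf-sup stable on $H_0^1(\Omega)^d\times V_0$ and on $\mathbf X_h\times M_h$, with constants independent of $\delta$ and $h$. In particular,
\begin{equation}
\label{e:cea}
e_h\le C\inf_{(\bv,q)\in\mathbf X_h\times M_h}\big(\norm{\bu-\bv}_1+\tn{p-q}\big).
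\end{equation}
\end{proposition}
\begin{proof}
Boundedness is clear. Given $(\bv,q)$, the Stokes inf-sup condition provides $\bv_q$ with $\norm{\bv_q}_1=\norm q$ and $-(q,\dv\bv_q)\ge c\norm q^2$. For a small fixed $\xi>0$, Young's inequality gives
$\mathcal B(\bv,q;\bv+\xi\bv_q,-q)\ge c(\norm\bv_1^2+\tn q^2)$.
\end{proof}

By density, $e_h\to0$. To find a rate we change variables. Let $\bar z$ be the mean of $z$, and put
\[
w=p-z+\bar z,\qquad F=w-\gamma\dv\bu,\qquad \bff=(\phi-1)\be .
\]
Since $z-\bar z\in M_h$, we may replace $p$ by $w$ on the right of \eqref{e:cea}. Problem \eqref{e:weak} becomes
\begin{align}
a(\bu,\bv)-(w,\dv\bv)&=(\bff,\bv)&&\forall\bv\in H^1_0(\Omega)^d,\label{e:mom}\\
(w-F,q)+(\delta^2\nabla w,\nabla q)&=0&&\forall q\in V,\label{e:mass}
\end{align}
and $\norm\bu_1+\tn w+\norm F\le C(\Omega,\alpha)$. In the sense of distributions, \eqref{e:mom} reads
\begin{equation}
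\label{e:gradF}
\nabla F=\bff+\tfrac12(\Delta\bu-\nabla\dv\bu).
\end{equation}
Equation \eqref{e:mass} says that $w=\mathcal GF$, where $\mathcal G=(I-\dv\delta^2\nabla)^{-1}$ is self-adjoint on $L^2$ and $0\le\mathcal G\le I$. Equivalently, $w$ minimises over $V$ the functional
\begin{equation}
\label{e:J}
\mathcal J(q)=\norm{q-F}^2+\norm{\delta\nabla q}^2=\mathcal J(w)+\tn{q-w}^2 .
\end{equation}

\begin{proposition}
\label{p:reg}
Let $(\bu^\varepsilon,w^\varepsilon)$ solve \eqref{e:mom}--\eqref{e:mass} with the same $\bff$ and with $\delta$ replaced by $\delta_\varepsilon=\max(\delta,\varepsilon)$. Any bound on its best approximation error in $\mathbf X_h\times M_h$ that is uniform as $\varepsilon\to0$ also holds for $(\bu,w)$.
\end{proposition}
\begin{proof}
The solutions are bounded in $H^1_0(\Omega)^d\times V_0$. For $q\in H^1(\Omega)$,
\[
|((\delta_\varepsilon^2-\delta^2)\nabla w^\varepsilon,\nabla q)|\le\varepsilon\norm{\delta_\varepsilon\nabla w^\varepsilon}\,\norm{\nabla q}\to0,
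\]
so they converge weakly to $(\bu,w)$. The distance to a subspace is weakly lower semicontinuous.
\end{proof}

Let $\mathcal A:H_0^1(\Omega)^d\to H^{-1}(\Omega)^d$ be the operator of the form $a$. The Schur complement at zero permeability is $S_0=-\dv\mathcal A^{-1}\nabla$. Define $K=I-\gamma S_0$ on functions of zero mean, and $K=0$ on constants. Since $\bu=\mathcal A^{-1}(\bff-\nabla w)$,
\begin{equation}
\label{e:fix}
w=\mathcal GKw-\gamma\,\mathcal G\,\dv\mathcal A^{-1}\bff .
\end{equation}

\begin{proposition}
\label{p:K}
There are $\theta<1$ and $s_0\in(0,\frac12)$, depending only on $\Omega$ and $\alpha$, with the following properties. The operator $\mathcal A^{-1}$ is bounded from $H^{s-1}$ to $H^{1+s}$ for $0\le s\le s_0$. The solution operator of the Neumann Laplacian is bounded from $L^2$ to $H^{1+s_0}$, modulo constants. The operator $K$ is self-adjoint on $L^2$ with norm at most $\theta$, and is bounded on $H^{s_0}$.
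\end{proposition}
\begin{proof}
By \v Sne\u\i berg's theorem~\cite{Sneiberg}, an operator that is bounded between two complex interpolation scales, and invertible at an interior index, is invertible at nearby indices. This gives the first two statements, and with them the bound for $K$ on $H^{s_0}$. For $q$ of zero mean, $(S_0q,q)=\sup_\bv(q,\dv\bv)^2/a(\bv,\bv)$. This lies between $c\norm q^2$ and $\norm q^2/\gamma$, by the inf-sup condition and \eqref{e:curl}.
\end{proof}

\section{Convergence for an arbitrary dry set}
\label{s:upper}

In this section $n\ge2$. In view of Proposition~\ref{p:reg} we assume that $\min\delta>0$, and no constant will depend on this minimum. Define
\[
r(x)=\frac{\delta(x)}{8L}.
\]
The function $r$ is $\frac18$-Lipschitz, and $\frac12\delta(x)\le\delta\le\frac32\delta(x)$ on $B(x,4r(x))\cap\Omega$.

The first lemma is geometric. A path along which $\delta$ grows by a large factor is either long in the metric $ds/\delta$, or is surrounded by so much volume that only few points can start such a path.

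\begin{lemma}
\label{l:path}
For each measurable $W\subset\Omega$ there is a function $I_W\ge0$ with $\int I_W\le C(\Omega)|W|$ and the following property. Let $0<\tau<\sigma$, and let $\Gamma\subset\Omega$ be a polygonal path from a point $x\in\Omega_\tau$ to a point where $\delta=\sigma$. Suppose that $r(y)\le\diam\Omega$ and $B(y,r(y))\cap\Omega\subset W$ for all $y\in\Gamma$. Then
\begin{equation}
\label{e:path}
\log\frac\sigma\tau\le L^{(d-1)/d}\Big(8\int_\Gamma\frac{ds}\delta+I_W(x)\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\beta=L^{-1/d}$, so that $\beta L=\beta^{1-d}=L^{(d-1)/d}$. With a constant $C'=C'(\Omega)$ to be fixed, put
\[
I_W(x)=C'\int_{\{x'\in W:\ |x-x'|\le 2r(x')/\beta\}}\Big(\frac\beta{r(x')}\Big)^{d-1}\frac{dx'}{|x-x'|}.
\]
Integrating first in $x$, and using $d\ge2$, gives $\int I_W\le C|W|$.

Let $\lambda(y)=|y-x|+\tau/L$. By \eqref{e:L}, $\lambda\ge\delta/L=8r$. Hence $\lambda(\Gamma)$ contains $[\tau/L,\sigma/L]$, which has measure $\log(\sigma/\tau)$ with respect to $d\lambda/\lambda$. Let $\Gamma'=\{y\in\Gamma:r(y)>\beta\lambda(y)\}$. The measure of $\lambda(\Gamma\setminus\Gamma')$ is at most
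\[
\int_{\Gamma\setminus\Gamma'}\frac{ds}\lambda\le8\beta L\int_\Gamma\frac{ds}\delta .
\]

By Vitali's lemma there are disjoint balls $B_i=B(y_i,r_i)$, with $y_i\in\Gamma'$ and $r_i=r(y_i)$, whose fivefold dilates cover $\Gamma'$. As $5r_i\le\frac58\lambda(y_i)$, the measure of $\lambda(\Gamma')$ is at most $27\sum_ir_i/\lambda(y_i)$. For $x'\in B_i\cap\Omega$ we have $\frac78r_i\le r(x')\le\frac98r_i$ and
\[
|x-x'|\le\tfrac98\lambda(y_i)\le2r(x')/\beta .
\]
Moreover $|B_i\cap\Omega|\ge c\,r_i^d$. So for $C'$ large enough, $B_i$ contributes at least $27\beta^{d-1}r_i/\lambda(y_i)$ to $I_W(x)$. The measure of $\lambda(\Gamma')$ is therefore at most $\beta^{1-d}I_W(x)$.
\end{proof}

We call $v\in H^1(\Omega)$ \emph{source-free in} $\Omega_\sigma$ if $(v,q)+(\delta^2\nabla v,\nabla q)=0$ for all $q\in H^1(\Omega)$ that vanish outside $\Omega_\sigma$. The next lemma is the main estimate.

\begin{lemma}
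\label{l:decay}
There is $c=c(\Omega)>0$ such that, if $0<s\le cL^{-(d-1)/d}$ and $v$ is source-free in $\Omega_\sigma$, then
\begin{equation}
\label{e:decay}
\norm v_{\Omega_\tau}\le2(\tau/\sigma)^s\norm v_{\Omega_\sigma}\qquad\text{for }0<\tau\le\sigma .
\end{equation}
\end{lemma}
\begin{proof}
By iteration it suffices to find $M=M(\Omega)$ such that
\begin{equation}
\label{e:half}
\norm v_{\Omega_\tau}\le\tfrac12\norm v_{\Omega_\sigma}\qquad\text{when}\quad
\log\frac\sigma{4\tau}=(128+M)L^{(d-1)/d}.
\end{equation}
We may assume that $\Omega_\tau\neq\emptyset$. We may also assume that $\sigma\le2L\diam\Omega$, since otherwise $\Omega_\sigma=\Omega$ and $v=0$.

The function $v$ is continuous in $\Omega_\sigma$. For $x\in\Omega_{\sigma/2}$ let $v^*(x)$ be the supremum of $|v|$ on $B(x,2r(x))\cap\Omega$. On the doubled ball, $|v|$ is a subsolution of an equation with ellipticity ratio at most $9$ and the natural boundary condition. Moser's local bound \cite[Theorem~8.17]{GT}, whose proof applies up to the boundary with the Sobolev inequality of $\Omega$, gives
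\[
v^*(x)^2\le C(\Omega)\,r(x)^{-d}\norm v^2_{B(x,4r(x))\cap\Omega}.
\]
Since $r$ is comparable to $r(x)$ on this ball, Fubini's theorem yields
\begin{equation}
\label{e:star}
\norm{v^*}_{\Omega_{\sigma/2}}\le C(\Omega)\norm v_{\Omega_\sigma}.
\end{equation}

Fix a level $t>0$ and let
\[
W_t=\{x\in\Omega_\sigma:|v|>t\},\qquad W_t^*=\{x\in\Omega_{\sigma/2}:v^*>t\}.
\]
For $x\in W_t$ let $\rho(x)=\min(16,\inf_\Gamma\int_\Gamma ds/\delta)$, where $\Gamma$ runs over the polygonal paths \emph{in $W_t$} from $x$ to $\{\delta\ge\sigma/4\}$. Then $\rho$ is locally Lipschitz on $W_t$, satisfies $\delta|\nabla\rho|\le1$, and vanishes where $\delta\ge\sigma/4$.

We first bound the set where $\rho=16$. Let $t'>t$ and $\Phi(y)=(\sqrt y-\sqrt{t'})_+$. The function $\operatorname{sign}(v)\Phi(|v|)\rho^2$ is supported in a relatively closed subset of $\Omega$ contained in $W_t$, so its extension by zero is an admissible test function. With Young's inequality we obtain
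\begin{align*}
\int|v|\Phi\rho^2
&=-\int_{W_{t'}}\delta^2\big(\Phi'\rho^2|\nabla v|^2+2\Phi\rho\,\nabla|v|\cdot\nabla\rho\big)\\
&\le\int_{W_{t'}}\frac{\Phi^2}{\Phi'}\le2\int_{W_t}|v|^{3/2}.
\end{align*}
Let $t'\downarrow t$. On $W_{4t}$ we then have $|v|\Phi\ge4t^{3/2}$, so
\begin{equation}
\label{e:far}
|W_{4t}\cap\{\rho=16\}|\le\frac{t^{-3/2}}{512}\int_{W_t}|v|^{3/2}.
\end{equation}

Now let $x\in W_t\cap\Omega_\tau$ with $\rho(x)<16$. Take a path in $W_t$ with $\int_\Gamma ds/\delta<16$, and stop it when $\delta$ first equals $\sigma/4$. If $y\in\Gamma$ and $x'\in B(y,r(y))\cap\Omega$, then $x'\in\Omega_{\sigma/2}$ and $|y-x'|<2r(x')$, so $x'\in W^*_t$. Lemma~\ref{l:path} and the choice of $\tau$ in \eqref{e:half} give $I_{W_t^*}(x)\ge M$. Therefore
\begin{equation}
\label{e:near}
|W_t\cap\Omega_\tau\cap\{\rho<16\}|\le C|W_t^*|/M .
\end{equation}

Integrating \eqref{e:far} and \eqref{e:near} over the levels,
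\[
\norm v^2_{\Omega_\tau}=32\int_0^\infty t\,|W_{4t}\cap\Omega_\tau|\,dt
\le\frac18\norm v^2_{\Omega_\sigma}+\frac CM\norm{v^*}^2_{\Omega_{\sigma/2}} .
\]
By \eqref{e:star}, this proves \eqref{e:half} for large $M$.
\end{proof}

The prefactor in \eqref{e:decay} does not depend on $L$. This is what allows us to pass to the coupled problem without changing the form of the exponent, even when the melting front meets the wall.

\begin{lemma}
\label{l:reg}
There is $c=c(\Omega,\alpha)>0$ such that, with $t=cL^{-(d-1)/d}$,
\[
\norm\bu_{1+t}+\norm w_t\le C(\Omega,\alpha,L).
\]
\end{lemma}
\begin{proof}
Take $s=c'L^{-(d-1)/d}$, with $c'=c'(\Omega,\alpha)$ so small that Lemma~\ref{l:decay} applies, $s\le s_0$ and $2^{1/s}\ge2L$. Put $b=8^{1/s}$. Let $E_j$, $j\ge0$, be the spectral projection of $(I-\Delta)^{1/2}$, with Neumann conditions, for the interval $[b^j,b^{j+1})$. We claim that
\begin{equation}
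\label{e:off}
\norm{E_iXE_j}\le C(\Omega,\alpha)\,2^{-|i-j|}\qquad\text{for }X=K\text{ and }X=\mathcal G .
\end{equation}
Both operators are self-adjoint contractions, so it is enough to treat $i=j+1+\mu$ with $\mu\ge1$. For $K$, Proposition~\ref{p:K} gives the bound $Cb^{-s_0\mu}\le C2^{-\mu}$.

For $\mathcal G$, let $g=E_jg$ with $\norm g=1$, so that $\norm g_1\le b^{j+1}$. Put
\[
v=\mathcal Gg-g,\qquad\sigma=b^{-j-1-\mu/3},\qquad\tau=b^{-j-1-2\mu/3}.
\]
Then $\norm v\le1$ and $(v,q)+(\delta^2\nabla v,\nabla q)=-(\delta^2\nabla g,\nabla q)$ for all $q$. Let $v_1$ solve the same problem with the integral on the right restricted to $\Omega_\sigma$. Then $\norm{v_1}\le\sigma\norm{\nabla g}\le b^{-\mu/3}$, and $v-v_1$ is source-free in $\Omega_\sigma$. Lemma~\ref{l:decay} gives
\[
\norm v_{\Omega_\tau}\le4b^{-s\mu/3}+b^{-\mu/3}\le5\cdot2^{-\mu}.
\]
Let $\chi$ be the piecewise linear function of $\delta$ that rises from $0$ at $\delta=\tau/2$ to $1$ at $\delta=\tau$. Put $\tilde g=g+\chi v=(1-\chi)g+\chi\mathcal Gg$. Since $\norm{\delta\nabla\mathcal Gg}\le1$ and $|\nabla\chi|\le2L/\tau$, we have $\norm{\tilde g}_1\le CL/\tau$. Hence
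\[
\norm{E_i\mathcal Gg}\le\norm v_{\Omega_\tau}+b^{-i}\norm{\tilde g}_1\le5\cdot2^{-\mu}+CLb^{-\mu/3}\le C2^{-\mu},
\]
which proves \eqref{e:off}.

For $1<\xi<2$ and $J\in\mathbb N$ let $\Lambda=\sum_j\xi^{\min(j,J)}E_j$. By \eqref{e:off} and Schur's test,
\[
\norm{\Lambda X\Lambda^{-1}-X}\le C\sum_{\mu\ge1}2^{-\mu}(\xi^\mu-1).
\]
The right-hand side tends to zero as $\xi\to1$, uniformly in $J$ and $L$. Since $\norm{\mathcal G}\le1$ and $\norm K\le\theta$, we can fix $\xi=\xi(\Omega,\alpha)$ with $\norm{\Lambda\mathcal GK\Lambda^{-1}}\le(1+\theta)/2$. Then \eqref{e:fix} gives
\[
\norm{\Lambda w}\le C\norm{\Lambda\dv\mathcal A^{-1}\bff}.
\]
Now $\xi^j=b^{jt}$ with $t=s\log\xi/\log8\le s_0$. Letting $J\to\infty$ bounds $\norm w_t$. Proposition~\ref{p:K} then bounds $\bu=\mathcal A^{-1}(\bff-\nabla w)$ in $H^{1+t}$.
\end{proof}

\begin{theorem}
\label{t:upper}
Let $n\ge2$ and let $L\ge1$ satisfy \eqref{e:L}. For an arbitrary dry set,
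\begin{equation}
\label{e:upper}
e_h\le Ch^{\,cL^{-(d-1)/d}} .
\end{equation}
The constant $c>0$ depends only on $\Omega$ and $\alpha$. The constant $C$ depends in addition on $L$, on an upper bound for $\delta$, and on the shape-regularity and inf-sup constants of the meshes.
\end{theorem}
\begin{proof}
By Propositions~\ref{p:stab} and~\ref{p:reg}, it suffices to approximate $\bu$ and $w$ when $\min\delta>0$. With $t$ from Lemma~\ref{l:reg}, the velocity is approximated to order $h^t$. For $\eta\in(0,1]$ there is $g\in H^1(\Omega)$ with
\[
\norm{w-g}+\eta\norm{\nabla g}\le C\eta^t .
\]
Let $\zeta$ be the piecewise linear function of $\delta$ that falls from $1$ at $\eta$ to $0$ at $2\eta$, so that $\delta|\nabla\zeta|\le2L$. Testing \eqref{e:mass} with $\zeta(w-g)$ gives
\[
\norm{\delta\nabla w}^2_{\Omega_\eta}\le\norm{F-w}\,\norm{w-g}
+\norm{\delta\nabla w}\big(2\eta\norm{\nabla g}+2L\norm{w-g}\big)\le C\eta^t .
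\]
Let $\chi$ rise in the same way from $0$ at $\eta/2$ to $1$ at $\eta$. Then $q=g+\chi(w-g)$ satisfies $\tn{q-w}^2\le C\eta^t$.

Let $\tilde\delta=\max(\delta,\eta/2)$. Let $\tilde{\mathcal J}$ be the functional \eqref{e:J} with $\tilde\delta$ in place of $\delta$ and the same $F$, and let $\tilde w$ be its minimiser. Then $\mathcal J(\tilde w)\le\tilde{\mathcal J}(\tilde w)\le\tilde{\mathcal J}(q)$. Since $q=g$ where $\tilde\delta\ne\delta$,
\[
\tn{\tilde w-w}^2\le\tilde{\mathcal J}(q)-\mathcal J(w)\le\tn{q-w}^2+\eta^2\norm{\nabla g}^2\le C\eta^t .
\]
The function $\tilde w$ solves the homogeneous Neumann problem for
\[
-\Delta\tilde w=\tilde\delta^{-2}\big(F-\tilde w+2\tilde\delta\,\nabla\tilde\delta\cdot\nabla\tilde w\big).
\]
The right-hand side has $L^2$ norm at most $C\eta^{-2}$, so $\norm{\tilde w}_{1+s_0}\le C\eta^{-2}$ by Proposition~\ref{p:K}. Hence
\[
\inf_{q_h\in M_h}\tn{w-q_h}\le C\big(\eta^{t/2}+h^{s_0}\eta^{-2}\big).
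\]
The choice $\eta=h^{s_0/3}$ gives the order $s_0t/6$.
\end{proof}

\section{First-order convergence for $n>2$}
\label{s:first}

If $n>2$ then $|\nabla\delta|\le C\delta^{1-2/n}$, so the slope of $\delta$ tends to zero at the dry set. Thus for every $\varepsilon_0>0$ there is $C_0$ with
\begin{equation}
\label{e:flat}
|\nabla\delta|\le\varepsilon_0+C_0\delta\qquad\text{a.e. in }\Omega .
\end{equation}
This restores the order that linear pressures attain for a non-degenerate problem. We use the following standard regularity hypothesis; see \cite{Dauge,MR} for the theory on convex polytopes.
\begin{itemize}
\item[(H)] The domain $\Omega$ is convex, and $\mathcal A^{-1}$ is bounded from $L^2$ to $H^2$. The Dirichlet Stokes problem with force in $L^2$ and prescribed divergence in $H_0^1$ of zero mean has its solution bounded in $H^2\times H^1$ by these data.
\end{itemize}

\begin{theorem}
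\label{t:first}
Assume {\rm(H)}, and that the melting front contains no vertex of $\Omega$ and, if $d=3$, meets no edge. There is $\varepsilon_0=\varepsilon_0(\Omega,\alpha)>0$ such that, for $n\ge2$, condition \eqref{e:flat} implies $e_h\le Ch$ with $C$ independent of $h$. In particular, $e_h\le Ch$ whenever $n>2$.
\end{theorem}
\begin{proof}
Choose finitely many smooth functions $\zeta$ whose squares sum to one on $\overline\Omega$, such that each has one of the following properties:
\begin{itemize}
\item[(a)] $\delta$ is bounded away from zero on $\operatorname{supp}\zeta$;
\item[(b)] $\delta=0$ on $\operatorname{supp}\zeta$;
\item[(c)] $\operatorname{supp}\zeta$ meets $\partial\Omega$ at most in the relative interior of one face.
\end{itemize}
Now replace $\delta$ by $\max(\delta,\varepsilon)$, which preserves \eqref{e:flat}. Then $\bu$ and $w$ belong to $H^2$, by (H) and convexity. Below, $C$ is independent of $\varepsilon$ and $h$, while $C_*$ depends only on $\Omega$ and $\alpha$.

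The pair $(\tilde\bu,\tilde w)=\zeta(\bu,w)$ satisfies, with $\norm{\tilde\bff}\le C$,
\begin{equation}
\label{e:loc}
\begin{aligned}
a(\tilde\bu,\bv)-(\tilde w,\dv\bv)&=(\tilde\bff,\bv),\\
\gamma(\dv\tilde\bu,q)+(\delta^2\nabla\tilde w,\nabla q)
&=\gamma(\bu\cdot\nabla\zeta,q)+(\delta^2w\nabla\zeta,\nabla q)-(\delta^2\nabla w\cdot\nabla\zeta,q).
\end{aligned}
\end{equation}
We claim that
\begin{equation}
\label{e:locF}
\norm{\zeta\nabla F}\le C+C_*\norm{\zeta|\nabla\delta|\nabla w}.
\end{equation}

In case (a) the energy bound gives $\norm{\nabla\tilde w}\le C$. Then $\norm{\tilde\bu}_2\le C$ by (H), and \eqref{e:locF} follows.

In case (b), \eqref{e:loc} holds with $\delta$ replaced by the constant $\varepsilon$. Taking $q=1$ shows that $\bu\cdot\nabla\zeta$ has mean $O(\varepsilon)$. Subtracting a multiple of a fixed bump function, we obtain $g\in H_0^1(\Omega)$ of zero mean with $\norm{g-\bu\cdot\nabla\zeta}_1\le C\varepsilon$. Let $(\bu_0,w_0)$ solve the first equation of \eqref{e:loc} together with $\dv\bu_0=g$. This is a Stokes problem, so $\norm{w_0}_1\le C$ by (H). The difference $(\tilde\bu-\bu_0,\tilde w-w_0)$ solves \eqref{e:loc} with zero force and with a second right-hand side bounded by $C\varepsilon(\norm q+\varepsilon\norm{\nabla q})$. Proposition~\ref{p:stab} for $\delta\equiv\varepsilon$ gives $\varepsilon\norm{\nabla(\tilde w-w_0)}\le C\varepsilon$. We conclude as in case (a).

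In case (c), let $\partial_1,\dots,\partial_{d-1}$ be orthonormal derivatives parallel to the face (to any fixed hyperplane if no face is met), and let $\partial_d$ be the normal derivative. We differentiate \eqref{e:loc} by $\partial_i$, $i<d$. The commutator is $2(\delta\,\partial_i\delta\,\nabla\tilde w,\nabla q)$, and the differentiated right-hand sides are bounded by $C\norm\bv_1$ and $C\tn q$. Since $\partial_i\tilde\bu\in H^1_0(\Omega)^d$ and $\partial_i\tilde w$ has zero mean, Proposition~\ref{p:stab} gives
\[
\norm{\partial_i\tilde\bu}_1+\norm{\partial_i\tilde w}\le C+C_*\norm{\zeta|\nabla\delta|\nabla w}.
\]
This bounds $\zeta\partial_iF$. It also bounds $\zeta\partial_dF$, because by \eqref{e:gradF}, in these coordinates,
\[
\partial_dF=f_d+\tfrac12\sum_{i<d}\partial_i(\partial_iu_d-\partial_du_i).
\]
The claim \eqref{e:locF} is proved.

Put $Y=\norm{\,|\nabla\delta|\nabla w}$. Summing the squares of \eqref{e:locF} gives $\norm{\nabla F}\le C+C_*Y$. Let $v=w-F$ and test \eqref{e:mass} with $v/\delta^2$:
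\[
\norm{v/\delta}^2+\norm{\nabla w}^2=(\nabla w,\nabla F)+2(\nabla\delta\cdot\nabla w,v/\delta).
\]
Hence $\norm{v/\delta}+\norm{\nabla w}\le C+C_*Y$. By \eqref{e:flat}, $Y\le\varepsilon_0\norm{\nabla w}+C$. If $C_*\varepsilon_0\le\frac12$, it follows that $\norm{v/\delta}$, $\norm{\nabla w}$ and $\norm\bu_2$ are at most $C$.

The field $\delta\nabla w$ has zero normal trace. Its divergence $v/\delta-\nabla\delta\cdot\nabla w$ and its curl $\nabla\delta\times\nabla w$ are bounded in $L^2$. On a convex domain these quantities control its $H^1$ norm \cite[Section~I.3]{GR}, so $\norm{\delta\nabla^2w}\le C$.

Let $\Pi$ be the Scott--Zhang interpolant~\cite{SZ}. On an element $T$ with patch $\omega_T$ we have $\delta\le\min_{\omega_T}\delta+CLh$ and
\[
\norm{\nabla(w-\Pi w)}_T\le C\min\big(h\norm{\nabla^2w}_{\omega_T},\norm{\nabla w}_{\omega_T}\big).
\]
Thus $\tn{w-\Pi w}\le Ch(\norm{\delta\nabla^2w}+L\norm{\nabla w})\le Ch$. Propositions~\ref{p:stab} and~\ref{p:reg} complete the proof.
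\end{proof}

\section{Porosity fields with slow convergence}
\label{s:lower}

In this section $1\le n\le2$. We build a nested network of melt channels in which buoyancy alone maintains pressure differences between channels and the adjacent dry rock at all scales. Until Theorem~\ref{t:lower}, constants depend only on $d$.

\subsection{The channel network}

For a cube $D$ with sides parallel to the axes, let $x_D$ be its centre, $o_D$ its corner with the smallest coordinates, and $\lambda D$ its concentric dilate. The \emph{stem} of $D$ is the segment from $o_D$ to $o_{4D}$. Let $\Gamma_j(D)$ be the union of the one-dimensional edges of the $2^{jd}$ dyadic subcubes of $D$ of generation $j$. We add the stem to $\Gamma_0(D)$.

Let $\beta_0,\beta_1,\dots$ satisfy $\beta_i/2\le\beta_{i+1}\le\beta_i\le\beta_*$, and put
\[
m_i=\lfloor c_0\beta_i^{1-d}\rfloor .
\]
The small constants $c_0$ and $\beta_*$ depend only on $d$. We define families $\mathcal D_i$ of cubes of side $\ell_i$. The family $\mathcal D_0$ consists of one cube $D_*$, of side $\ell_0\le1$, centred at a fixed point of $\Omega$. For $D\in\mathcal D_i$ let
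\[
\psi_D(x)=\max_{0\le j\le m_i}\big(\beta_i2^{-j}\ell_i-\dist(x,\Gamma_j(D))\big)_+ .
\]
A cube $D'$ is a \emph{child} of $D$ if $4D'$ is a dyadic subcube of $D$ of generation $m_i$ and $\psi_D=0$ on $3D'$. The children of the cubes of $\mathcal D_i$ form $\mathcal D_{i+1}$. Thus $\ell_{i+1}=2^{-m_i-2}\ell_i$, and all cubes of $\mathcal D_i$ have the same number of children. Finally let
\[
\psi=\sup_D\psi_D .
\]
This function is $1$-Lipschitz and is supported in $5D_*$.

\begin{proposition}
\label{p:geom}
If $c_0$ and $\beta_*$ are small enough, the following hold for each $D\in\mathcal D_i$.
\begin{itemize}
\item[\rm(i)] The cubes $4D'$, where $D'$ is a child of $D$, fill at least half of $D$.
\item[\rm(ii)] On $3D$ we have $\psi\le\ell_i$, and on $3D\setminus2D$ we have $\psi=(\beta_i\ell_i-\dist(\cdot,\text{\rm stem of }D))_+$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $4D'$ be a dyadic subcube of generation $m_i$. No $\Gamma_j(D)$ with $j\le m_i$ enters its interior. So the $j$th term of $\psi_D$ can be positive somewhere on $3D'$ only if $\beta_i2^{-j}\ell_i\ge\ell_{i+1}/2$, and then $4D'$ lies within $C\beta_i2^{-j}\ell_i$ of $\Gamma_j(D)$. This neighbourhood has volume at most $C\beta_i^{d-1}\ell_i^d$. Summing over $j\le m_i$ gives (i).

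For (ii), the function $\psi_D$ is supported within $\beta_i\ell_i$ of $4D$. Apart from the tube around the stem of $D$, the channels of $D$ and of all its descendants lie in $2D$. If $D'$ is a child of $D$, then $3D'$ meets neither the channels of $D$ nor those of the other children and their descendants. By induction, only $D$ and its descendants contribute to $\psi$ on $3D$.
\end{proof}

We take $\phi$ to be a constant multiple of $\psi$, and assume for now that
\begin{align}
\delta&\ge M\beta_i^{-d}\psi&&\text{on }3D,\text{ for all }D\in\mathcal D_i\text{ and }i\ge0,\label{e:cond}\\
|\nabla F+\be|&\le\tfrac12&&\text{on }6D_*\subset\Omega,\label{e:Flin}
\end{align}
where $M$ is a large constant. Both conditions are verified in the proof of Theorem~\ref{t:lower}.

\subsection{The pressure in the network}

Let $D\in\mathcal D_i$, and consider the middle third of the part of its stem that lies in $3D\setminus2D$. The tube around it contains at least $c/\beta_i$ disjoint coaxial cylinders of radius $\beta_i\ell_i$ and length $2\beta_i\ell_i$. We choose one of them, $Z_D$, such that
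\begin{equation}
\label{e:pigeon}
\norm{\delta\nabla w}^2_{Z_D}\le C\beta_i\norm{\delta\nabla w}^2_{3D}.
\end{equation}
Let $B_D$ be the ball of radius $\beta_i\ell_i/2$ concentric with $Z_D$, and let $w_D$ be the mean of $w$ on $B_D$. We measure the overpressure and the dissipation at level $i$ by
\[
A_i^2=\avg_{D\in\mathcal D_i}\big(w_D-F(x_D)\big)^2,\qquad
G_i^2=\avg_{D\in\mathcal D_i}\ell_i^{-d}\norm{\delta\nabla w}^2_{3D},
\]
where $\avg$ is the arithmetic mean.

\begin{lemma}
\label{l:rec}
Assume \eqref{e:cond} and \eqref{e:Flin}. For $D\in\mathcal D_i$,
\begin{equation}
\label{e:net}
\avg_{D'\text{\rm\ child of }D}(w_{D'}-w_D)^2\le CM^{-2}\ell_i^{-d}\norm{\delta\nabla w}^2_{3D}.
\end{equation}
Moreover, with a constant $C_1\ge1$ independent of $M$,
\begin{equation}
\label{e:rec}
A_{i+1}\ge A_i-C_1\big(G_i/M+\ell_i\big),\qquad
G_{i+1}\le C_1\big(\beta_i^{1/2}G_i+A_i+\ell_i\big).
\end{equation}
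\end{lemma}
\begin{proof}
Write $\beta,\ell,m$ for $\beta_i,\ell_i,m_i$. Suppose that two balls of radii comparable to $\beta\lambda$ are joined by a polygonal tube of comparable radius and of length at most $C\lambda$, and let $U$ be the union of the three sets. Apply Poincar\'e's inequality along a chain of $O(1/\beta)$ overlapping balls, and then the Cauchy--Schwarz inequality. The squared difference of the means of $w$ on the two balls is then at most
\begin{equation}
\label{e:chain}
C\beta^{1-d}\lambda^{2-d}\norm{\nabla w}^2_U .
\end{equation}

For a child $D'$, let $D=\Theta_0\supset\dots\supset\Theta_m=4D'$ be the chain of dyadic cubes. We pass from $B_D$ to $B_{D'}$ in $m+2$ steps, through the balls $B(o_{\Theta_j},\beta2^{-j}\ell/2)$. The first step follows the stem of $D$, and we assign it to $\Theta_0$. The step from $o_{\Theta_j}$ to $o_{\Theta_{j+1}}$ follows at most $d$ edges of $\Gamma_{j+1}(D)$, and we assign it to $\Theta_j$. The last step follows the stem of $D'$, and we assign it to $\Theta_m$.

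For a step assigned to $\Theta_j$, the bound \eqref{e:chain} applies with $\lambda=2^{-j}\ell$ and
\[
U\subset3\Theta_j\cap\{\psi\ge c\beta2^{-j}\ell\}.
\]
By Proposition~\ref{p:geom}(i), a given $\Theta_j$ contains at most a fraction $2\cdot2^{-jd}$ of the children. The cubes $3\Theta_j$ of one generation lie in $3D$ and have bounded overlap. So the left-hand side of \eqref{e:net} is at most
\[
\frac{Cm\beta^{1-d}}{\ell^d}\int_{3D}\sum_{j=0}^m(2^{-j}\ell)^2\,\mathbf 1_{\{\psi\ge c\beta2^{-j}\ell\}}|\nabla w|^2
\le\frac{Cm\beta^{-1-d}}{\ell^d}\int_{3D}\psi^2|\nabla w|^2 .
\]
Since $m\beta^{-1-d}\le\beta^{-2d}$, condition \eqref{e:cond} gives \eqref{e:net}. The first inequality of \eqref{e:rec} follows from \eqref{e:net}, \eqref{e:Flin} and the triangle inequality.

By Proposition~\ref{p:geom}(ii), the only melt in $3D\setminus2D$ is in the tube around the stem. So there is a Lipschitz function $0\le\zeta\le1$, supported in $3D$ and equal to $1$ on $2D$, with $\delta\nabla\zeta=0$ outside $Z_D$ and $|\nabla\zeta|\le1/(\beta\ell)$ in $Z_D$. The inequality $\mathcal J(w)\le\mathcal J(w+\zeta(w_D-w))$ gives
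\[
\norm{\delta\nabla w}^2_{2D}\le2\norm{\delta\nabla w}^2_{Z_D}
+2(\beta\ell)^{-2}\norm{\delta(w-w_D)}^2_{Z_D}+\norm{w_D-F}^2_{3D}.
\]
On the convex set $Z_D$, the weight $\delta^2$ is a positive power of a concave function. For such weights the Poincar\'e inequality, with the weighted mean subtracted, holds with constant $C\diam Z_D$~\cite{CW}. The weighted mean can be replaced by $w_D$, since $\delta$ is comparable to $\max_{Z_D}\delta$ on $B_D$. So the second term on the right is at most a constant times the first. By \eqref{e:pigeon} and \eqref{e:Flin},
\[
\ell^{-d}\norm{\delta\nabla w}^2_{2D}\le C\big(\beta\ell^{-d}\norm{\delta\nabla w}^2_{3D}+(w_D-F(x_D))^2+\ell^2\big).
\]
The cubes $3D'$ are disjoint subsets of $D$, and there are at least $c(\ell_i/\ell_{i+1})^d$ of them. Averaging over $D$ gives the second inequality of \eqref{e:rec}.
\end{proof}

\begin{lemma}
\label{l:persist}
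If $M$ is large enough, and then $\beta_*$ small enough, conditions \eqref{e:cond} and \eqref{e:Flin} imply
\[
A_i\ge2^{-i-6}\ell_0\quad\text{and}\quad A_i\ge M\ell_i\qquad\text{for all }i\ge1 .
\]
\end{lemma}
\begin{proof}
Let $\zeta$ be a cut-off function that equals $1$ on $5D_*$ and is supported in $6D_*$. Comparing $w$ with $w+\zeta(F(x_{D_*})-w)$ in \eqref{e:J} gives $\norm{\delta\nabla w}^2\le C\ell_0^{d+2}$. Hence $G_0+G_1\le C\ell_0$.

By \eqref{e:Flin}, $\partial_zF\le-\frac12$, so the set where $|F-w_{D_*}|\le\ell_0/16$ fills at most a quarter of $D_*$. By Proposition~\ref{p:geom}(i), and since $m_0$ is large, at least a quarter of the cubes $D'\in\mathcal D_1$ have $|F(x_{D'})-w_{D_*}|\ge\ell_0/32$. With \eqref{e:net} we obtain, for large $M$,
\[
A_1\ge\ell_0/64-C\ell_0/M\ge\ell_0/128 .
\]

Fix $C_2\ge6C_1$ with $G_1\le C_2\ell_0/128$. Take $M\ge2C_1(C_2+1)$, and then $\beta_*\le C_2^{-2}$ so small that $\ell_1\le\ell_0/(128M)$. The inequalities
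\begin{equation}
\label{e:cone}
G_i\le C_2A_i,\qquad M\ell_i\le A_i
\end{equation}
then hold for $i=1$. If they hold for $i$, then \eqref{e:rec} gives $A_{i+1}\ge A_i/2$ and $G_{i+1}\le3C_1A_i\le C_2A_{i+1}$. Since $\ell_{i+1}\le\ell_i/4$, they hold for $i+1$.
\end{proof}

From one level to the next, the overpressure falls by at most a factor of two, while the length scale falls by a factor $2^{m_i+2}$. This is the source of the slow convergence.

\subsection{Lower bounds on arbitrary meshes}

Fix a polynomial degree $\nu\ge1$. For $X\in L^2(\Omega)$ let $\mathcal E_N(X)$ be the infimum of $\norm{X-g}$ over all partitions of $\Omega$ into at most $N$ simplices, of any shape, and all piecewise polynomials $g$ of degree at most $\nu$, continuous or not.

\begin{theorem}
\label{t:lower}
Let $\Omega$, $\alpha$, $R$ and $\phi_0$ be given. There are constants $L_0$ and $C_d$, depending only on $d$, such that the following hold.
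\begin{itemize}
\item[\rm(i)] If $n=2$ and $L\ge L_0$, there is a Lipschitz porosity satisfying \eqref{e:L} for which the solution of \eqref{e:weak} has
\[
\min\big(\mathcal E_N(p),\mathcal E_N(\dv\bu)\big)\ge cN^{-C_dL^{-(d-1)/d}}\qquad\forall N\ge2 .
\]
\item[\rm(ii)] If $1\le n<2$, there is a Lipschitz porosity for which
\[
\min\big(\mathcal E_N(p),\mathcal E_N(\dv\bu)\big)\ge c(\log N)^{-C_d/(2-n)}\qquad\forall N\ge2 .
\]
\end{itemize}
The porosities have compact support in $\Omega$ and do not depend on $N$ or $\nu$. The constant $c>0$ does not depend on $N$.
\end{theorem}
\begin{proof}
Fix $M$ and $\beta_*$, depending only on $d$, for which Lemma~\ref{l:persist} holds. We may take $M$ larger and $\beta_*$ smaller where needed below. The constants $c$ and $C$ may now depend on all the data, but not on $i$ or $N$.

In case (i) take $\phi=(\phi_0L/R)\psi$ and $\beta_i=(M/L)^{1/d}$, which is at most $\beta_*$ for $L\ge L_0$. Then $\delta=L\psi$, so \eqref{e:L} and \eqref{e:cond} hold.

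In case (ii) take $\phi=\psi$ and $\beta_i=\beta_*2^{-(2-n)i/d}$. On $3D$, for $D\in\mathcal D_i$, we have $\psi\le4^{-i}\ell_0$. Hence
\[
\delta\ge R\phi_0^{-n/2}\ell_0^{n/2-1}2^{(2-n)i}\psi,
\]
and \eqref{e:cond} holds for small $\ell_0$.

We check \eqref{e:Flin} in both cases. As $\ell_0\to0$, the functions $\phi$ and $\delta$ tend to zero uniformly, while $\nabla\phi$ stays bounded. By Proposition~\ref{p:stab} and \eqref{e:weak}, the function $H=p-\gamma\dv\bu$ tends to zero in $L^2$. By \eqref{e:gradF}, $\Delta H=\partial_z\phi$. The Newtonian potential of $\partial_z\phi$ tends to zero in $C^1(\overline\Omega)$, since $\partial_z\phi$ is bounded and its support shrinks to a point. The remainder of $H$ is harmonic and tends to zero in $L^2$, hence locally in $C^1$. As $\nabla H=\nabla F+\be$, we can fix $\ell_0$ so that \eqref{e:Flin} holds and $\phi<1$.

Let $X$ be either $w$ or $w-F=\gamma\dv\bu$. Since $p-w$ is linear, it suffices to bound $\mathcal E_N(X)$ from below. We need two facts. First, $w=F$ in the interior of the dry set, by \eqref{e:mass}. Second, $X$ is bounded on $5D_*$. Indeed, truncating $w$ there to the range of $F$ on $6D_*$, with a cut-off in the dry set $6D_*\setminus5D_*$, does not increase $\mathcal J$.

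For $i\ge1$ let $U_i=\bigcup_{D\in\mathcal D_i}B_D$. Let $y$ be a vector of length $2\beta_i\ell_i$ perpendicular to the common direction of the stems. Each ball $B_D+y$ is dry, by Proposition~\ref{p:geom}(ii). Hence the mean of $X-X(\cdot+y)$ on $B_D$ differs from $w_D-F(x_D)$ by at most a dimensional constant times $\ell_i$. By Proposition~\ref{p:geom}(i), $|U_i|\ge c\beta_i^d(2\cdot4^d)^{-i}$, and $\beta_i\ge2^{-i}\beta_0$. Since $M$ is large, Lemma~\ref{l:persist} gives
\begin{equation}
\label{e:shift}
\norm{X-X(\cdot+y)}_{U_i}\ge\tfrac12|U_i|^{1/2}A_i\ge c\,\kappa^{-i},
\end{equation}
where $\kappa>1$ depends only on $d$.

Consider a partition into at most $N$ simplices, and let $g$ be the $L^2$ projection of $X$ onto the piecewise polynomials. Let $Y$ be the set of points within $\ell_i^{1/2}$ of the boundary of some simplex, so that $|Y|\le CN\ell_i^{1/2}$. If $x\in U_i\setminus Y$, the segment $[x,x+y]$ lies in a simplex $T$ of inradius at least $\ell_i^{1/2}$. On such a simplex $\norm{\nabla g}_T\le C\ell_i^{-1/2}\norm g_T$. Therefore $\norm{g-g(\cdot+y)}_{U_i\setminus Y}\le C\ell_i^{1/2}$. On $U_i\cap Y$ we use the boundedness of $X$. With \eqref{e:shift} we obtain
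\[
c\,\kappa^{-i}\le2\norm{X-g}+CN^{1/2}\ell_i^{1/4}.
\]
Since $\beta_*$ is small, $\ell_i^{1/8}\le\kappa^{-i}$. Let $i\ge1$ be the first index with $CN^{1/2}\ell_i^{1/8}\le c/2$. Then
\[
\norm{X-g}\ge\tfrac14c\,\kappa^{-i},\qquad m_0+\dots+m_{i-2}\le4\log_2N+C .
\]
In case (i), all $m_j$ are equal and are at least a dimensional constant times $L^{(d-1)/d}$, so $i\le4m_0^{-1}\log_2N+C$. In case (ii), $m_j\ge c\,2^{(2-n)j/2}$, so $i\le\frac2{2-n}\log_2\log N+C$. The two bounds follow.
\end{proof}

On quasi-uniform meshes $N$ is comparable to $h^{-d}$. Theorems~\ref{t:upper} and~\ref{t:lower} therefore show that, for $n=2$ and $L\ge L_0$, the supremum $s^*(L)$ of the orders attained for every porosity satisfying \eqref{e:L} obeys
\begin{equation}
\label{e:sharp}
c(\Omega,\alpha)\,L^{-(d-1)/d}\le s^*(L)\le d\,C_d\,L^{-(d-1)/d}.
\end{equation}

\section{Preconditioner construction}
\label{s:pc}

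The block preconditioner of~\cite{RWKW} requires a matrix $T$ that is spectrally equivalent to $Q+C_k$, where
\[
\langle(Q+C_k)q,q\rangle=\norm q^2+(k\nabla q,\nabla q).
\]
Multilevel theory is available for Muckenhoupt weights~\cite{CNOS}, but these cannot vanish on an open set. For $n\ge2$ we show that the preconditioner of Bramble, Pasciak and Xu~\cite{BPX} is suitable if coarsening is stopped locally at the scale $\delta/L$.

Let $\mathcal T_0,\dots,\mathcal T_J$ be successive uniform refinements, with element sizes comparable to $2^{-j}$. Let $\mathcal S_j$ be the continuous piecewise linear functions on $\mathcal T_j$, with nodal basis $\varphi_{j,x}$. We identify functions in $\mathcal S_J$ with their coefficient vectors. Enlarging $L$, we assume that $\delta\le L$. With a small constant $\varepsilon_1\in(0,1]$ that depends only on the mesh family, put $\omega=2^{-J}+\varepsilon_1\delta/L$ and
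\begin{equation}
\label{e:bpx}
T^{-1}=\sum_{j=0}^J\ \sum_{x:\ 2^{-j}\le4\omega(x)}
\frac{\varphi_{j,x}\varphi_{j,x}^T}{\langle(Q+C_k)\varphi_{j,x},\varphi_{j,x}\rangle},
\end{equation}
where $x$ runs over the vertices of $\mathcal T_j$. One application costs $O(\dim\mathcal S_J)$ operations.

\begin{proposition}
\label{p:bpx}
For $n\ge2$, the matrices $T$ and $Q+C_k$ are spectrally equivalent, with constants that depend only on $L$, $\alpha$ and the mesh family.
\end{proposition}
\begin{proof}
Let $\Pi_j$ be local $L^2$-stable projections onto $\mathcal S_j$. We use the standard inequalities~\cite{Oswald}
\begin{equation}
\label{e:ml}
\Big\|\nabla\sum_jq_j\Big\|^2\le C\sum_j4^j\norm{q_j}^2,\qquad
\sum_j4^j\norm{g-\Pi_jg}^2\le C\norm g_1^2,
\end{equation}
for $q_j\in\mathcal S_j$ and $g\in H^1(\Omega)$. By the inverse inequality, $\langle(Q+C_k)q,q\rangle$ is comparable to $\norm q^2+\norm{\omega\nabla q}^2$ on $\mathcal S_J$. The function $\omega$ is $\varepsilon_1$-Lipschitz, so it lies between $\omega(x)/2$ and $2\omega(x)$ on the support of each $\varphi_{j,x}$ in \eqref{e:bpx}. By the additive Schwarz identity, $\langle Tq,q\rangle$ is therefore comparable to the minimum of
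\[
\Sigma=\sum4^j\omega(x)^2\norm{c_{j,x}\varphi_{j,x}}^2
\]
over the representations $q=\sum c_{j,x}\varphi_{j,x}$ by the functions in \eqref{e:bpx}.

Given a representation, group its terms according to the integer $\mu$ with $2^{-\mu}\le\omega(x)<2^{1-\mu}$. The supports of the groups have bounded overlap, and $j\ge\mu-3$ in group $\mu$. In each group we bound the gradient by the first inequality of \eqref{e:ml}, and the $L^2$ norm by the Cauchy--Schwarz inequality in $j$. This gives $\norm q^2+\norm{\omega\nabla q}^2\le C\Sigma$.

Conversely, let $\chi_0,\dots,\chi_J$ be a partition of unity with $2^{-\mu-1}\le\omega\le2^{1-\mu}$ on $\operatorname{supp}\chi_\mu$ and $|\nabla\chi_\mu|\le C2^\mu$. Put $q_{\mu\mu}=\Pi_\mu(\chi_\mu q)$, and $q_{\mu j}=(\Pi_j-\Pi_{j-1})(\chi_\mu q)$ for $\mu<j\le J$. These functions sum to $q$. The nonzero nodal values of $q_{\mu j}$ lie within $C2^{-\mu}$ of $\operatorname{supp}\chi_\mu$, where $2^{-\mu-2}\le\omega\le2^{2-\mu}$. So only functions from \eqref{e:bpx} occur, each for a bounded number of values of $\mu$. The second inequality of \eqref{e:ml} gives
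\[
\Sigma\le C\sum_{\mu\le j}4^{j-\mu}\norm{q_{\mu j}}^2
\le C\sum_\mu\big(\norm{\chi_\mu q}^2+4^{-\mu}\norm{\chi_\mu q}_1^2\big)
\le C\big(\norm q^2+\norm{\omega\nabla q}^2\big),
\]
which is the reverse bound.
\end{proof}

Combined with a spectrally equivalent velocity block, this choice of $T$ meets the hypotheses of the eigenvalue bounds in \cite[Section~4]{RWKW}. For fixed $\alpha$ and $L$, the convergence rate of MINRES is then bounded independently of the mesh size, of $k_*$ and of the shape of the dry set.

\section{Conclusions}
\label{s:conc}

For the constant-viscosity McKenzie equations with Lipschitz porosity, the Taylor--Hood method is stable for every permeability exponent, but its guaranteed accuracy changes at $n=2$. Above this value the method is of first order under the geometric hypotheses of Theorem~\ref{t:first}. Below it, no algebraic order can be guaranteed. At $n=2$ the guaranteed order is comparable to $L^{-(d-1)/d}$ for large $L$. The lower bounds concern the exact solution, so they apply to every discretisation by piecewise polynomials of fixed degree on simplices. In the examples with $n=2$, the linear solver of Section~\ref{s:pc} remains optimal, so mesh-independent iteration counts give no warning of the loss of accuracy.

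Three matters are not settled here. We have not determined the constants in \eqref{e:sharp} or their dependence on $\alpha$. The proofs use constant viscosities, and do not cover a bulk viscosity that becomes infinite as $\phi\to0$. Finally, the porosities of Section~\ref{s:lower} are worst cases, and we do not know whether melting and transport produce comparable networks from smooth initial data.

\end{document}
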